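# TUNING HUBER'S FUNCTION BY MINIMUM ESTIMATED VARIANCE: AN EXACT COLLAPSE LAW FOR LOCAL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constant $k$ in Huber's $\psi$-function can be chosen by minimizing an estimated variance computed from pilot residuals. We find the limit law of this choice in local polynomial regression. The data are stationary and absolutely regular at a polynomial rate, and satisfy a local non-clustering condition. The errors have more than two moments and a continuous symmetric density that is positive at zero. The unrestricted minimizer collapses to the order $(nh)^{-1}$ with limiting probability $r$, where $r^2$ is the efficiency of the median relative to the best Huber estimator. This probability does not depend on the kernel, the degree or the serial dependence. It equals $\sqrt{2/\pi}$ for normal errors and is at least $1/\sqrt3$ for unimodal errors. When the optimal constant is unique, the tuned estimator converges to a normal scale mixture, and for unimodal errors an undersmoothed nominal 95% interval has limiting coverage between 60% and 64%. Under the same uniqueness condition, requiring $\ell_n=o(nh)$ residuals to lie in $[-k,k]$ gives oracle efficiency together with valid studentization if and only if $\ell_n\to\infty$.

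*Key words and phrases:* Absolute regularity, ballot theorem, data-driven tuning, local M-estimator, one-step estimator, Poisson limit.

## 1. Introduction

Let $\{(X_j,Y_j)\}$ be strictly stationary, with regression function $m(x)=E(Y|X=x)$ and errors $\varepsilon_j=Y_j-m(X_j)$. Huber's functions $\psi_k(y)=\max\{-k,\min(k,y)\}$ generate local polynomial estimators of $m(x_0)$ that range from least absolute deviations ($k\to0$) to least squares ($k=\infty$). For symmetric errors they have a common asymptotic bias, and their asymptotic variances are proportional to

$$V(k)=\frac{E[\psi_k^2(\varepsilon)\mid X=x_0]}{\{E[\psi_k'(\varepsilon)\mid X=x_0]\}^2}. \tag{1.1}$$

Jiang and Mack (2001) proved this for mixing data. In their Section 5 they proposed to replace the expectations in (1.1) by kernel averages over the residuals of a pilot fit, and to minimize the result over $k$. They supported the rule by the consistency of the criterion at each fixed $k$, and stated no lower limit for $k$. We ask what the minimizer converges to.

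It has a random limit. Put

$$r=\Big\{\min_{0\le k\le\infty}V(k)\Big/V(0)\Big\}^{1/2}. \tag{1.2}$$

Under the conditions of Section 2, with probability tending to $r$ the selected $k$ leaves only a stochastically bounded number of residuals unclipped. We call this event *collapse*. On it, the estimator behaves like the local median, while its estimated variance falls below the true variance of every estimator in the family. For normal errors, where least squares is optimal, the rule collapses four times out of five.

The mechanism is as follows. For small $k$, the criterion is essentially a constant divided by the square of a histogram estimate of the error density at zero. Minimizing it maximizes that estimate over the bin width. The maximum does not concentrate, and its law is given by the ballot theorem.

Tuning by estimated variance goes back to Proposal 3 of Huber (1964). It was developed for trimmed means by Jaeckel (1971) and Hall (1981), and for M-estimators by Yohai (1974), Arcones (2005) and Wang, Lin, Zhu and Bai (2007). It remains in use; see Dawber, Salvati, Schmid and Tzavidis (2020), Bellec and Koriyama (2023) and Claeskens and Hjort (2026). The need for care with small $k$ is not new, and the positive results known to us restrict the range of the search. The closest is that of Chichignoud and Lederer (2014), for local polynomials with independent data. They penalize the criterion, require a lower bound on $E\psi'(\varepsilon)$ over the class, and obtain finite-sample risk bounds that match the oracle up to constants. Their rule, like Huber's, refits the model for every $k$, whereas we study rules based on one set of pilot residuals. Other ways of adapting to the error law are given by Hall and Jones (1990) and Young, Shah and Samworth (2026).

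To our knowledge, neither the limit law of the unrestricted rule nor a necessary and sufficient restriction has been found before. We obtain both. With the restriction, and a unique optimal $k$, the estimator attains the oracle variance exactly over the whole range $0\le k\le\infty$.

For independent data with known centre and equal weights, the uniform law behind our result is that of Daniels (1945). The difficulty here is that collapse is decided on the scale $(nh)^{-1}$, while the pilot has an error of order $(nh)^{-1/2}$ and is computed from the same dependent data. Poisson limits are known near a fixed quantile (Dabrowski, Ivanoff and Kulik (2006)) and near an order statistic (Nagaraja, Bharath and Zhang (2015)). We prove one near a fitted local polynomial, and show that it is asymptotically independent of the relevant scores.

Section 2 gives notation and assumptions. Section 3 contains the limit laws. Section 4 gives the sharp restriction and treats one-step estimators. Section 5 evaluates the formulas in two examples. Proofs are in the Appendix.

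## 2. Notations and Assumptions

Fix $x_0$ and a degree $p\ge0$. Let $h=h_n$ be the bandwidth, $K$ the kernel and $f_X$ the design density. Write

$$N=nhf_X(x_0),\quad u_j=(X_j-x_0)/h,\quad K_j=K(u_j),\quad \mathbf z(u)=(1,u,\dots,u^p)^T,\quad \mathbf z_j=\mathbf z(u_j).$$

The *window* consists of the $j\le n$ with $|u_j|\le1$, and unmarked sums run over the window. Let $\zeta_k(y)=\int_0^y\psi_k$. For $0<k\le\infty$, let $\hat\theta(k)$ be a measurable minimizer over $\vartheta$ of $\sum K_j\zeta_k(Y_j-\mathbf z_j^T\vartheta)$. It estimates

$$\theta=(m(x_0),\,hm'(x_0),\,\dots,\,h^pm^{(p)}(x_0)/p!)^T.$$

The pilot is $\hat\theta(k_0)$ for any fixed $k_0\in(0,\infty]$, so it may be least squares or a robust fit. The residuals are

$$\hat\varepsilon_j=Y_j-\mathbf z_j^T\mathbf P\hat\theta(k_0).$$

Here $\mathbf P$ is either $\mathrm{diag}(1,0,\dots,0)$, which gives the residuals of Jiang and Mack (2001), or the identity $\mathbf I$. Define

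$$D_n(k)=\frac1N\sum K_j1\{|\hat\varepsilon_j|\le k\},\quad Q_n(k)=\frac1N\sum K_j\psi_k^2(\hat\varepsilon_j),\quad \hat V(k)=\frac{D_n(\infty)Q_n(k)}{D_n^2(k)}, \tag{2.1}$$

with $\hat V(k)=\infty$ if $D_n(k)=0$. The unknown $N$ cancels in $\hat V$. Up to a factor free of $k$, $\hat V$ is criterion (5.2) of Jiang and Mack.

Let $|\hat\varepsilon|_{(1)}\le|\hat\varepsilon|_{(2)}\le\cdots$ be the ordered absolute residuals in the window. For $\ell\ge1$, set

$$\hat k_\ell=\text{the smallest minimizer of }\hat V(k)\text{ over }k\ge|\hat\varepsilon|_{(\ell)}. \tag{2.2}$$

Thus $\hat k_1$ is the unrestricted rule. Since $\hat V$ is nondecreasing between successive absolute residuals and beyond the last one, $\hat k_\ell=|\hat\varepsilon|_{(\hat\imath_\ell)}$ for some rank $\hat\imath_\ell\ge\ell$. By Lemma 6.5 below, these quantities are well defined and positive with probability tending to one. Otherwise they may be defined arbitrarily.

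We use the following conditions.

**(A1)** $K$ is a bounded probability density that vanishes outside $[-1,1]$.

**(A2)** $m$ has $p+1$ continuous derivatives near $x_0$.

**(A3)** $nh\to\infty$ and $nh^{2p+3}=O(1)$.

**(A4)** $f_X$ is continuous and positive near $x_0$.

**(A5)** For $x$ near $x_0$, $\varepsilon$ given $X=x$ has a density $f(y|x)$ that is even in $y$, bounded and jointly continuous. The density $f=f(\cdot|x_0)$ has $f(0)>0$, and $\int|y|^{2+\gamma}f(y|x)dy$ is bounded for some $\gamma>0$.

**(B1)** The coefficients of absolute regularity satisfy $\beta(l)=O(l^{-a})$ for some $a>2p+4$. Here $\beta(l)$ is the total variation distance between the joint law of $\{(X_j,Y_j)\}_{j\le0}$ and $\{(X_j,Y_j)\}_{j\ge l}$ and the product of their laws.

**(B2)** There is a constant $C$ such that, for all $l\ge1$ and all small $h$,
$$P(|X_0-x_0|\le h\mid X_l,Y_l)\le Ch\quad\text{a.s. on }\{|X_l-x_0|\le h\}.$$

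Symmetry ensures that all $k$ estimate the same curve, and (A3) allows the usual bandwidth order $n^{-1/(2p+3)}$. Absolute regularity is stronger than strong mixing, but (B1) holds for all stationary geometrically ergodic Markov chains. Condition (B2) follows from a uniform bound on the densities of $(X_0,X_l)$ near $(x_0,x_0)$ whenever $X_0$ and $Y_l$ are conditionally independent given $X_l$. This covers error processes independent of the design, and Markov autoregressions with $Y_j=X_{j+1}$.

Let $D(k)=\int_{-k}^kf$ and $Q(k)=\int\psi_k^2f$. With $V(0)=\{2f(0)\}^{-2}$, the function $V=Q/D^2$ is positive and continuous on $[0,\infty]$. Let $V_*$ be its minimum and $k_*$ a minimizer, so that $r=2f(0)V_*^{1/2}\in(0,1]$. Finally, put

$$\mathbf S=\int\mathbf z\mathbf z^TK,\qquad \mathbf S^*=\int\mathbf z\mathbf z^TK^2,\qquad \boldsymbol\Omega=\mathbf S^{-1}\mathbf S^*\mathbf S^{-1},$$

$$\mathbf b_n=\sqrt N\,h^{p+1}\frac{m^{(p+1)}(x_0)}{(p+1)!}\,\mathbf S^{-1}\int u^{p+1}\mathbf z(u)K(u)du .$$

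## 3. Asymptotic Properties

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate one. Independently, let $w_1,w_2,\dots$ be independent copies of $2K(v)$, where $v$ is uniform on $[-1,1]$. Put $W_0=0$, $W_i=w_1+\dots+w_i$ and

$$U_\ell=\inf_{i\ge\ell}\Gamma_i/W_i .$$

**Proposition 3.1.** *Under* (A1), *almost surely $0<U_\ell<1$ and the infimum is attained at a unique index $I_\ell$. The distribution function $F_\ell$ of $U_\ell$ is continuous, and for $0<x<1$,*

$$F_\ell(x)=1-(1-x)\sum_{i=0}^{\ell-1}\frac{E[e^{-xW_i}(xW_i)^i]}{i!}>0. \tag{3.1}$$

*In particular, $U_1$ is uniform on $(0,1)$ for every kernel.*

Define the collapse event by $\mathcal C_n=\{\hat k_\ell\le N^{-1/2}\}$. Any threshold between the orders $N^{-1}$ and $1$ would serve equally well.

**Theorem 3.1.** *Assume* (A1)–(A5) *and* (B1)–(B2), *and fix $\ell\ge1$. Then, in $[0,\infty]^4$,*

$$\big(1_{\mathcal C_n},\ \hat\imath_\ell,\ 4f(0)N\hat k_\ell,\ \hat V(\hat k_\ell)\big)\xrightarrow{L}
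\begin{cases}(1,\ I_\ell,\ \Gamma_{I_\ell},\ V(0)U_\ell^2)&\text{if }U_\ell<r,\\ (0,\ \infty,\ \infty,\ V_*)&\text{if }U_\ell\ge r.\end{cases} \tag{3.2}$$

*For the unrestricted rule, therefore,*

$$P(\mathcal C_n)\to r\qquad\text{and}\qquad \inf_{k>0}\hat V(k)\xrightarrow{L}\min\{V_*,\,V(0)U_1^2\},$$

*where $U_1$ is uniform on $(0,1)$.*

**Theorem 3.2.** *Assume in addition that $V$ has a unique minimizer in $[0,\infty]$. Let $\mathbf Z\sim\mathcal N(0,\boldsymbol\Omega)$ be independent of $U_\ell$. Then*

$$\sqrt N\{\hat\theta(\hat k_\ell)-\theta\}-\mathbf b_n\xrightarrow{L}\big[V(0)^{1/2}1\{U_\ell<r\}+V_*^{1/2}1\{U_\ell\ge r\}\big]\mathbf Z, \tag{3.3}$$

$$\frac{\sqrt N\{\hat\theta(\hat k_\ell)-\theta\}-\mathbf b_n}{\hat V(\hat k_\ell)^{1/2}}\xrightarrow{L}\big[U_\ell^{-1}1\{U_\ell<r\}+1\{U_\ell\ge r\}\big]\mathbf Z. \tag{3.4}$$

**Remark 3.1.** For $\ell=1$, the covariance of the limit (3.3) is $(r^{-1}+1-r)V_*\boldsymbol\Omega$. A standardized coordinate of the limit (3.4) exceeds $x$ in absolute value with probability asymptotic to $\sqrt{2/\pi}/x$. The limiting $t$-statistic thus has no finite mean.

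Let $\hat m(x_0)$ be the first coordinate of $\hat\theta(\hat k_1)$, let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(0.975)$. The nominal 95% interval is

$$\hat m(x_0)\pm z\Big\{\hat V(\hat k_1)\Omega_{11}\Big/\sum K_j\Big\}^{1/2}.$$

Its limiting coverage is almost distribution-free.

**Corollary 3.1.** *Suppose $f(y)\le f(0)$ for all $y$. Then $r\ge1/\sqrt3$. If the conditions of Theorem* 3.2 *hold and $\mathbf b_n\to0$, the coverage of the interval tends to*

$$0.95(1-r)+\int_0^r\{2\Phi(zu)-1\}du\ \in\ (0.602,\ 0.638). \tag{3.5}$$

**Remark 3.2.** Smoothing $\psi$ does not remove the spurious minima. Use the family $k\psi(\cdot/k)$ in (2.1), with $\psi'(\hat\varepsilon_j/k)$ in place of the indicator. Suppose $\psi$ is odd, bounded, nondecreasing and differentiable, with $\psi'(y_0)>0$ for some $y_0>0$. By Lemma 6.5, the criterion at $k=|\hat\varepsilon|_{(1)}/y_0$ is bounded by a variable that converges in law to a constant multiple of $(\Gamma_1/W_1)^2$. This limit lies below any given positive level with positive probability.

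## 4. The Sharp Restriction and One-Step Estimators

We now let $\ell=\ell_n$ vary, and write $\hat k=\hat k_{\ell_n}$. With $\tilde\varepsilon_j=Y_j-\mathbf z_j^T\hat\theta(k_0)$, the one-step estimator of Jiang and Mack (2001) at the selected constant is

$$\tilde\theta=\hat\theta(k_0)+\mathbf M_n^{-1}\sum K_j\mathbf z_j\psi_{\hat k}(\tilde\varepsilon_j),\qquad \mathbf M_n=\sum K_j\mathbf z_j\mathbf z_j^T1\{|\tilde\varepsilon_j|\le\hat k\}. \tag{4.1}$$

**Theorem 4.1.** *Assume* (A1)–(A5) *and* (B1)–(B2), *that $V$ has a unique minimizer $k_*\in[0,\infty]$, and that $\ell_n=o(N)$ is a nonrandom sequence of positive integers.*

(i) *If $\ell_n\to\infty$, then $\hat k\xrightarrow{P}k_*$, $\hat V(\hat k)\xrightarrow{P}V_*$, and*

$$\sqrt N\{\hat\theta(\hat k)-\theta\}-\mathbf b_n\xrightarrow{L}\mathcal N(0,V_*\boldsymbol\Omega). \tag{4.2}$$

*The one-step estimator $\tilde\theta$ also satisfies* (4.2).

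(ii) *If $\ell_n\not\to\infty$, then $\hat V(\hat k)$ is not consistent for $V_*$, and the studentized statistic in* (3.4) *does not converge to $\mathcal N(0,\boldsymbol\Omega)$. If also $k_*>0$, then* (4.2) *fails.*

**Remark 4.1.** The growth of $\ell_n$ may be arbitrarily slow, and both endpoints are allowed for $k_*$. The same rule therefore attains the variance of least squares for normal errors and that of the median for Laplace errors.

**Remark 4.2.** Without the restriction, (4.1) may be undefined. Take the uniform kernel, $\mathbf P=\mathbf I$, $p\ge1$ and $\ell=1$. Given $\Gamma_1=x<1$, we have $I_1=1$ exactly when $\Gamma_{i+1}-\Gamma_1>xi$ for all $i\ge1$. This has probability $1-x$ by Proposition 3.1. Hence

$$P(\hat\imath_1=1)\to\int_0^re^{-x}(1-x)dx=re^{-r},$$

and $\mathbf M_n$ has rank one with this limiting probability.

## 5. Numerical Illustrations

The numbers below are evaluations of the limit formulas, not simulation results.

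**Example 1.** For normal errors, $k_*=\infty$ and $r=\sqrt{2/\pi}\approx0.798$. The limit law of the unrestricted estimator has 1.455 times the oracle variance, compared with 1.571 for the median. The coverage (3.5) is 0.609, and the probability in Remark 4.2 is 0.359. For the uniform kernel $W_i=i$, and (3.1) gives the following collapse probabilities.

| $\ell$ | 1 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $F_\ell(r)$ | 0.798 | 0.595 | 0.465 | 0.312 | 0.117 | 0.028 |

Although slow growth of $\ell_n$ suffices in the limit, a floor of five or ten residuals gives little protection.

**Example 2.** The simulation in Jiang and Mack (2001) uses the error law $0.9\mathcal N(0,\tau^2)+0.1\mathcal N(0,25\tau^2)$. Here $V(0)\approx1.856\tau^2$, and numerically $V_*\approx1.374\tau^2$, attained near $k=1.3\tau$. Thus $r\approx0.86$ for every kernel satisfying (A1). A search over a fixed positive grid will not reveal the collapse, because such a grid already imposes a lower limit on $k$.

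## 6. Appendix

Conditions (A1)–(A5) and (B1)–(B2) are in force, and $C$ denotes a generic constant. We use two published results.

*Ballot theorem* (Takács (1967)). If $\mathcal W$ is a compound Poisson process with nonnegative jumps and $E\mathcal W(s)=s$, then $P\{\mathcal W(s)\le s/x\text{ for all }s\ge0\}=1-x$ for $0<x<1$.

*Convexity lemma* (Hjort and Pollard (1993)). Suppose random convex functions satisfy $\Lambda_n(t)=t^T\mathbf St/2-t^T\mathbf y_n+o_p(1)$ for each $t$, with $\mathbf S$ positive definite and $\mathbf y_n=O_p(1)$. Then the remainder is $o_p(1)$ uniformly on compact sets, and the minimizers equal $\mathbf S^{-1}\mathbf y_n+o_p(1)$.

Fix $c\in(0,1/2)$ with $(1-c)(a-1)>2p+3$, and let $q=\lceil h^{c-1}\rceil$. By (A3) and (B1),

$$qh+\beta(q)=O(h^c),\qquad n\sum_{l\ge q}\beta(l)\to0. \tag{6.1}$$

By induction from the definition of $\beta$, any $B$ blocks of observations separated by gaps of length $q$ can be replaced by independent copies at a cost of at most $B\beta(q)$ in total variation.

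We also have $D(k)\asymp k\wedge1$ and

$$\sup_{0<k\le\infty}\Big|\frac{P(|\varepsilon-y|\le k\mid X=x)}{D(k)}-1\Big|\to0\quad\text{as }(x,y)\to(x_0,0). \tag{6.2}$$

For $k\le1$ this follows from the uniform convergence of $f(\cdot+y|x)$ to $f$ on $[-1,1]$. For $k>1$ it follows from Scheffé's theorem.

**Lemma 6.1.** *Let $H=H_n\subset[-1,1]\times\mathbb R$ be measurable, and put $\pi=P\{(u_0,\varepsilon_0)\in H\}$. Let $|g|\le1_H$ and $g_j=g(u_j,\varepsilon_j)$. Statements* (1)–(3) *hold uniformly in $H$, $g$ and the index sets.*

(1) *For $J\subset\{1,\dots,n\}$, $\mathrm{Var}(\sum_{j\in J}g_j)=|J|\{\mathrm{Var}(g_0)+o(\pi+1/n)\}$.*

(2) *$E|\sum_{j=1}^n(g_j-Eg_j)|\le C\sqrt{n\pi}$.*

(3) *The number $\nu$ of visits to $H$ in $b$ consecutive observations satisfies $E\nu(\nu-1)\le(b\pi)^2+o(b\pi+b/n)$.*

(4) *If $1/h\le L\le n$ and $L\pi=O(1)$, the points $(u_j,\varepsilon_j)\in H$, $j\le L$, are within $o(1)$ in total variation of a Poisson process with the same mean measure.*

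**Proof.** The probability of visiting $H$ at both times $0$ and $l$ is at most $Ch\pi$ by (B2). It is also at most $\pi^2+\beta(l)$. Since $\pi\le Ch$, we have $|\mathrm{cov}(g_0,g_l)|\le\min\{Ch\pi,4\beta(l)\}$. Splitting the lags at $q$ and using (6.1) gives (1) and (3). For (2), use (1) if $n\pi\ge1$, and the trivial bound $2n\pi$ otherwise.

For (4) we use the block argument of extreme value theory (Leadbetter, Lindgren and Rootzén (1983)). Consider a point process with mean measure $\mu$ and total count $\nu$. The sub-probability law of its point on $\{\nu=1\}$ is dominated by $\mu$, and the missing mass is $E[\nu1\{\nu\ge2\}]\le E\nu(\nu-1)$. Hence two processes with the same mean measure differ in total variation by at most $C$ times the sum of their second factorial moments.

Fix $B$, and take $B$ blocks of length $\lfloor L/B\rfloor-q$ separated by gaps of length $q$. The omitted indices carry mean mass $O(Bqh)=o(1)$. By (3), each block is within $C/B^2+o(1)$ of a Poisson process. The total error is therefore at most $C/B+o(1)$. Let $B\to\infty$. ∎

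Put $\chi_k=\psi_k/D(k)$ for $k>0$ and $\chi_0=\mathrm{sign}/\{2f(0)\}$. Let

$$\Delta_j(t)=N^{-1/2}\mathbf z_j^Tt-\{m(X_j)-\mathbf z_j^T\theta\}.$$

In the window, $\Delta_j(t)=O(N^{-1/2})$ uniformly for bounded $t$. Define

$$\mathbf G_n(k)=N^{-1/2}\sum K_j\mathbf z_j\chi_k(\varepsilon_j),\qquad \Psi_n(t,k)=N^{-1/2}\sum K_j\mathbf z_j\chi_k(\varepsilon_j-\Delta_j(t)).$$

**Lemma 6.2.** *For $k\in[0,\infty]$, $\mathbf G_n(k)\xrightarrow{L}\mathcal N(0,V(k)\mathbf S^*)$. If random $k_n\in(0,\infty]$ converge in probability to $k$, then for every $M$,*

$$\sup_{|t|\le M}|\Psi_n(t,k_n)-\mathbf G_n(k)+\mathbf S(t-\mathbf b_n)|\xrightarrow{P}0, \tag{6.3}$$

$$\sqrt N\{\hat\theta(k_n)-\theta\}=\mathbf b_n+\mathbf S^{-1}\mathbf G_n(k)+o_p(1). \tag{6.4}$$

**Proof.** First let $0<k<\infty$, and consider a linear combination of the coordinates of $\mathbf G_n(k)$. Before normalization its summands are bounded, and by symmetry they have mean zero. Use blocks of length $b=\lceil\sqrt{q/h}\rceil$ and gaps of length $q$. The $o(n)$ indices outside the blocks are negligible by Lemma 6.1(1). The blocks can be made independent because $n\beta(q)\to0$, and Lemma 6.1(1) gives the limit of the sum of their variances.

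A block sum is at most $C\nu$ in absolute value, where $\nu$ counts its window points. Since $bh\to0$, Lemma 6.1(3) gives $E[\nu^21\{\nu\ge2\}]=o(bh)$. There are at most $n/b$ blocks and $N\to\infty$, so Lindeberg's condition holds. This proves normality for $0<k<\infty$.

Next put $\bar\psi_s=\psi_s/(s\wedge1)$ and $\bar\psi_0=\mathrm{sign}$. Then $\chi_s$ is $\bar\psi_s$ times a positive continuous function of $s\in[0,\infty]$. Let $\mathbf J_n(t,s)$ be $N^{-1/2}\sum K_j\mathbf z_j\bar\psi_s(\varepsilon_j-\Delta_j(t))$ minus its mean, and let $\mathbf J_n(s)$ be the same quantity with $\Delta_j=0$.

The derivative $|\partial_s\bar\psi_s(y)|$ is at most $s^{-1}1\{|y|\le s\}$ for $s<1$, and at most $1\{|y|>s\}$ for $s>1$. Apply Lemma 6.1(2) to the derivative and integrate. For $|t|\le M$, the expected oscillations of $\mathbf J_n(t,\cdot)$ and $\mathbf J_n(\cdot)$ over an interval $\mathcal I\subset[0,\infty]$ are then at most

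$$C\int_{\mathcal I}\min(s^{-1/2},s^{-1-\gamma/2})ds. \tag{6.5}$$

The integrand is integrable on $(0,\infty)$. Normality at $k=0$ and $k=\infty$ follows by approximation.

For fixed $s\in(0,\infty)$, $\bar\psi_s$ is Lipschitz, so Lemma 6.1(2) gives $E|\mathbf J_n(t,s)-\mathbf J_n(s)|=O(N^{-1/2})$ uniformly in $|t|\le M$. Choose $s$ in a small neighbourhood $\mathcal I$ of $k$, apply (6.5), and shrink $\mathcal I$. For each $t$ this yields

$$\int_0^1|\mathbf J_n(vt,k_n)-\mathbf J_n(k)|dv\xrightarrow{P}0. \tag{6.6}$$

By symmetry,

$$E[\psi_s(\varepsilon-\Delta)|X=x]=-\int_0^\Delta P(|\varepsilon-y|\le s|X=x)dy.$$

By (6.2) and Taylor's theorem, $E\Psi_n(t,s)=-\mathbf S(t-\mathbf b_n)+o(1)$ uniformly in $|t|\le M$ and $s\in(0,\infty]$.

The convex function

$$\Lambda_n(t)=D(k_n)^{-1}\sum K_j\{\zeta_{k_n}(\varepsilon_j-\Delta_j(t))-\zeta_{k_n}(\varepsilon_j-\Delta_j(0))\}$$

has gradient $-\Psi_n(t,k_n)$ and is minimized at $\sqrt N\{\hat\theta(k_n)-\theta\}$. By (6.6) and the formula for the mean,

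$$\Lambda_n(t)=t^T\mathbf St/2-t^T\{\mathbf G_n(k)+\mathbf S\mathbf b_n\}+o_p(1).$$

The convexity lemma gives (6.4). It also gives (6.3), because each partial derivative of a convex function lies between its backward and forward difference quotients. ∎

The next lemma allows us to move the pilot without disturbing the errors near zero. Fix $\kappa>0$ such that $f>0$ on $[0,3\kappa]$, $3\kappa<k_0$, and $3\kappa<k_*$ if $k_*>0$. Put $\varepsilon_j^\circ=\kappa$ if $\kappa<\varepsilon_j<2\kappa$, and $\varepsilon_j^\circ=\varepsilon_j$ otherwise. Let $\mathcal R_n$ be the counting measure of the window points $(u_j,\varepsilon_j^\circ)$, and let

$$\mathbf A_n=\sum K_j\mathbf z_j(\varepsilon_j-\varepsilon_j^\circ).$$

**Lemma 6.3.** *If $\rho_n=o(\sqrt N)$, then*
$$\sup_{|\mathbf v|\le\rho_n}d_{TV}\{(\mathbf A_n+\mathbf v,\mathcal R_n),(\mathbf A_n,\mathcal R_n)\}\to0.$$

**Proof.** Keep the bandwidth $h_n$, and let $\Sigma(L)$ be the pair $(\mathbf A,\mathcal R)$ formed from $L$ consecutive observations. It is additive over blocks. Write $\Sigma+\mathbf v$ for a shift of the first component, and put

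$$\omega(L,\rho)=\sup_{|\mathbf v|\le\rho}d_{TV}\{\Sigma(L)+\mathbf v,\Sigma(L)\}.$$

*Step 1.* Let $L_0=\lceil1/h\rceil$. By Lemma 6.1(4) and Scheffé's theorem, the window points among $L_0$ observations converge in total variation to a Poisson process with intensity $f_X(x_0)f(y)\,du\,dy$ on $[-1,1]\times\mathbb R$. With some probability $2\delta>0$, this process has exactly $p+1$ points, all with $K(u)>0$ and $\kappa<y<2\kappa$.

On that event the vectors $K(u)\mathbf z(u)$ are almost surely linearly independent, by Vandermonde's determinant. So $\mathbf A$ has a Lebesgue density given $\mathcal R$. Translation is continuous in $L^1$. By dominated convergence, there is $\rho_0>0$ such that $\omega(L_0,\rho_0)\le1-\delta$ for all large $n$.

*Step 2.* We claim that if $\omega(L,\rho)\le1-\delta$ and $L'\ge B(L+q)$, then for every positive integer $i$,

$$\omega(L',i\rho)\le i(B\delta)^{-1/2}+CBh^c. \tag{6.7}$$

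We use the Bernoulli decomposition of Mineka (1973) and McDonald (1979). For $|\mathbf v|\le\rho$, the law of $\Sigma(L)$ dominates some measure of mass $\delta$ and also its translate by $\mathbf v$. It therefore dominates their average. So $\Sigma(L)$ is distributed as $\Sigma'+\iota\iota'\mathbf v$, where $\iota$ is Bernoulli$(\delta)$, and $\iota'$ is Bernoulli$(1/2)$ and independent of $(\Sigma',\iota)$.

Take a sum of $B$ independent copies, and condition on all the pairs $(\Sigma',\iota)$. The remaining randomness is $\mathbf v$ times a Binomial$(\nu,1/2)$ variable, where $\nu$ is Binomial$(B,\delta)$. A unit shift changes the Binomial$(\nu,1/2)$ law in total variation by its largest atom, which is at most $(\nu+1)^{-1/2}$. Moreover,

$$E(\nu+1)^{-1/2}\le\{E(\nu+1)^{-1}\}^{1/2}\le(B\delta)^{-1/2}.$$

Shifting the sum by $i\mathbf v$ thus costs at most $i(B\delta)^{-1/2}$. Adding a further independent term cannot increase this cost.

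Now divide the $L'$ observations into $B$ blocks of length $L$, each followed by a gap of length $q$, and one remaining block. Deleting the gaps and making the blocks independent costs at most $CB\{qh+\beta(q)\}$. This proves (6.7).

*Step 3.* Fix an integer $d>(2p+2)/c$ and let $B=\lfloor(nh/2)^{1/d}/2\rfloor$. By (A3), $B\to\infty$, $Bh^c\to0$ and $N\asymp B^d$. Put $L_s=(2B)^sL_0$ and $i_0=\lfloor\sqrt{B\delta}/4\rfloor$. Then $L_{s+1}\ge B(L_s+q)$ and $L_d\le n$.

Since $\delta\le1/2$, applying (6.7) $d-1$ times gives $\omega(L_{d-1},i_0^{d-1}\rho_0)\le1-\delta$ for large $n$. Apply (6.7) once more, with $L'=n$ and $i=1+\lfloor\rho_n/(i_0^{d-1}\rho_0)\rfloor=o(\sqrt B)$. It follows that $\omega(n,\rho_n)\to0$. ∎

Let $T_n=\sqrt N\{\hat\theta(k_0)-\theta\}$. By (6.4), $T_n=O_p(1)$.

**Lemma 6.4.** *Let $\Upsilon_n(t)$ be jointly measurable random functions with values in $[0,1]$. Suppose that, for each $M$ and all large $n$, $\Upsilon_n(t)$ is a function of $(t,\mathcal R_n)$ on $|t|\le M$. Suppose also that, for some $\upsilon\in[0,1]$,*

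$$E[\{\Upsilon_n(t)-\upsilon\}\{\Upsilon_n(t')-\upsilon\}]\to0\quad\text{for almost every }(t,t'). \tag{6.8}$$

*Then $E[\{\Upsilon_n(T_n)-\upsilon\}\phi(\mathbf G_n(k))]\to0$ for $k\in\{0,k_*\}$ and every bounded Lipschitz $\phi$.*

**Proof.** Fix $M$, and write $\Psi_n(t)=\Psi_n(t,k_0)$, so that $\Psi_n(T_n)=0$. If $s\ge3\kappa$ and $|\Delta|\le\kappa$, then

$$\psi_s(\varepsilon_j-\Delta)=\psi_s(\varepsilon_j^\circ-\Delta)+(\varepsilon_j-\varepsilon_j^\circ).$$

Hence, for large $n$ and $|t|\le M$,

$$\Psi_n(t)=\frac{\mathbf A_n}{D(k_0)\sqrt N}+\Psi_n^\circ(t),$$

where $\Psi_n^\circ$ is continuous, piecewise affine and determined by $\mathcal R_n$. Likewise, $\mathbf G_n(k)$ is a function of $\mathcal R_n$ plus a constant multiple of $\mathbf A_n/\sqrt N$. The multiple is zero when $k=0$.

For almost every $t$,

$$-\nabla\Psi_n(t)=\{ND(k_0)\}^{-1}\sum K_j\mathbf z_j\mathbf z_j^T1\{|\varepsilon_j-\Delta_j(t)|\le k_0\}.$$

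The indicator lies between $1\{|\varepsilon_j|\le k_0\mp CN^{-1/2}\}$. By Lemma 6.1, this matrix therefore converges to $\mathbf S$ in probability, uniformly on $|t|\le M$. Let $\mathcal E_n$ be the event that it dominates $\mathbf S/2$ almost everywhere on this ball. Then $\mathcal E_n$ is determined by $\mathcal R_n$ and $P(\mathcal E_n)\to1$. On $\mathcal E_n$, the map $\Psi_n$ is injective on the ball.

Define $\Xi(\mathbf A_n,\mathcal R_n)=\{\Upsilon_n(t)-\upsilon\}\phi(\mathbf G_n(k))$ if $\mathcal E_n$ holds and $\Psi_n$ has a root $t$ in the ball. Set $\Xi=0$ otherwise. The expectation in the lemma differs from $E\Xi$ by at most $CP(|T_n|>M)+o(1)$. As $M$ is arbitrary, it suffices to show that $E\Xi\to0$.

Replace $\mathbf A_n$ by $\mathbf A_n+\eta D(k_0)\sqrt N\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard normal vector. By Lemma 6.3, the change in $E\Xi$ tends to zero along every sequence $\eta=\eta_n\to0$. It therefore tends to zero when first $n\to\infty$ and then $\eta\to0$. The replacement turns $\Psi_n$ into $\Psi_n+\eta\boldsymbol\xi$, and changes $\phi(\mathbf G_n(k))$ by at most $C\eta|\boldsymbol\xi|$.

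Let $\varphi_\eta$ be the density of $\eta\boldsymbol\xi$. Integrate over $\boldsymbol\xi$ and change variables to the root $t$. It remains to prove that, for fixed $\eta$, the bounded variable

$$1_{\mathcal E_n}\int_{|t|\le M}\{\Upsilon_n(t)-\upsilon\}\,\varphi_\eta(\Psi_n(t))\,|\det\nabla\Psi_n(t)|\,dt$$

tends to zero in probability. By the convergence of $\nabla\Psi_n$, it equals $(\det\mathbf S)\,\Theta_n(\Psi_n(0))+o_p(1)$, where

$$\Theta_n(\mathbf y)=\int_{|t|\le M}\{\Upsilon_n(t)-\upsilon\}\varphi_\eta(\mathbf y-\mathbf St)dt.$$

By (6.8) and dominated convergence, $E\Theta_n^2(\mathbf y)\to0$ for each $\mathbf y$. The functions $\Theta_n$ have a common nonrandom Lipschitz constant, so they tend to zero in probability uniformly on compact sets. Since $\Psi_n(0)=O_p(1)$, the proof is complete. ∎

Let $\Pi_n$ be the point process of the pairs $(4f(0)N|\hat\varepsilon_j|,\,2K_j)$ in the window. Let $\Pi$ be that of the pairs $(\Gamma_i,w_i)$. Both live on $[0,\infty)\times[0,2\sup K]$. Part (2) below is a version for residuals of the classical ratio limit theorem; see Wellner (1978).

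**Lemma 6.5.** *For either choice of $\mathbf P$, the following hold.*

(1) *For $k\in\{0,k_*\}$, $(\Pi_n,\mathbf G_n(k))$ converges in law to $\Pi$ and an independent $\mathcal N(0,V(k)\mathbf S^*)$ vector.*

(2) *For bounded measurable $g\ge0$ and any $\lambda_n\to\infty$,*
$$\sup_{k\ge\lambda_n/N}\Big|\frac{1}{ND(k)}\sum g(u_j)1\{|\hat\varepsilon_j|\le k\}-\int_{-1}^1g\Big|\xrightarrow{P}0 .$$

(3) *$\sup_{k>0}|Q_n(k)/Q(k)-1|\xrightarrow{P}0$.*

**Proof.** Put $\mu_n(u)=m(x_0+hu)-\mathbf z(u)^T\mathbf P\theta$, which is $O(h)$ on $[-1,1]$, and let

$$\hat\varepsilon_j(t)=\varepsilon_j+\mu_n(u_j)-N^{-1/2}\mathbf z_j^T\mathbf Pt.$$

Then $\hat\varepsilon_j=\hat\varepsilon_j(T_n)$. For $|t|\le M$ and large $n$, the inequality $|\hat\varepsilon_j(t)|\le\kappa/2$ implies $|\varepsilon_j|<\kappa$. The points $(u_j,\hat\varepsilon_j(t))$ satisfying it are therefore determined by $(t,\mathcal R_n)$.

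(1) Let $g\ge0$ be continuous with compact support on the state space of $\Pi$. Put

$$g_t(u_j,\varepsilon_j)=g(4f(0)N|\hat\varepsilon_j(t)|,2K_j),\qquad \Upsilon_n(t)=\exp\Big\{-\sum g_t(u_j,\varepsilon_j)\Big\},$$

with $g_t=0$ outside the window. The function $g_t$ is supported on a strip of vertical width $O(1/N)$ and probability $O(1/n)$. A change of variables gives

$$nE(1-e^{-g_t})\to\frac12\int_{-1}^1\int_0^\infty\{1-e^{-g(s,2K(u))}\}ds\,du=:-\log\upsilon .$$

Here $\upsilon$ is the Laplace functional of $\Pi$ at $g$. By Lemma 6.1(4), $E\Upsilon_n(t)\to\upsilon$.

Suppose $\mathbf Pt\ne\mathbf Pt'$. The two strips can meet only where $|\mathbf z(u)^T\mathbf P(t-t')|\le CN^{-1/2}$. This polynomial in $u$ is not identically zero, so the intersection has probability $o(1/n)$. Lemma 6.1(4), applied to the union of the strips, gives $E\Upsilon_n(t)\Upsilon_n(t')\to\upsilon^2$. Thus (6.8) holds.

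By Lemma 6.4,

$$E\big[e^{-\int g\,d\Pi_n}\phi(\mathbf G_n(k))\big]-\upsilon\,E\phi(\mathbf G_n(k))\to0.$$

Taking $\phi=1$ shows that $\Pi_n$ converges to $\Pi$. With Lemma 6.2 the pair is tight, and the display identifies every limit as the product law.

(2) We may assume $\lambda_n=o(N)$. Let $R_n(k,t)$ be the normalized sum with $\hat\varepsilon_j(t)$ in place of $\hat\varepsilon_j$, and fix $t$. By (6.2), $ER_n(k,t)\to\int g$ uniformly in $k$. By Lemma 6.1(1), $\mathrm{Var}\,R_n(k,t)\le C/(Nk)$ for $1/N\le k\le\kappa$.

For $0<\epsilon<1$, consider the grid points $(1+\epsilon)^i\lambda_n/N\le\kappa$, $i\ge0$. By Chebyshev's inequality, the probability that $|R_n(k,t)-\int g|>\epsilon$ at some grid point is at most $C_\epsilon/\lambda_n$ for large $n$. Between neighbouring grid points the unnormalized sum is monotone, and $D$ changes by a factor of at most $1+C\epsilon$. Hence

$$\Upsilon_n(t):=1\wedge\sup_{\lambda_n/N\le k\le\kappa/2}\Big|R_n(k,t)-\int g\Big|\xrightarrow{P}0.$$

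Lemma 6.4, with $\upsilon=0$ and $\phi=1$, gives $\Upsilon_n(T_n)\xrightarrow{P}0$.

In the window, $\max|\hat\varepsilon_j-\varepsilon_j|=o_p(1)$. Lemma 6.1 therefore gives convergence at each fixed $k\in[\kappa/2,\infty]$. Monotonicity and the continuity of $D$ make it uniform on that interval.

(3) By (2) and monotonicity, $\sup_k|D_n(k)-D(k)|\xrightarrow{P}0$. We have

$$Q_n(k)=\int_0^k2y\{D_n(\infty)-D_n(y)\}dy,$$

and the same identity links $Q$ and $D$. Since $Q(k)\asymp(k\wedge1)^2$, the ratio converges uniformly on $(0,M]$ for every finite $M$. Truncation, Lemma 6.1 and the moment bound in (A5) give $N^{-1}\sum K_j\varepsilon_j^2\xrightarrow{P}Q(\infty)$. Hence $Q_n(\infty)\xrightarrow{P}Q(\infty)$, and monotonicity handles $k>M$ as $M\to\infty$. ∎

**Proof of Proposition 3.1.** Since $Ew_1=1$, we have $\Gamma_i/W_i\to1$ almost surely. The centred nondegenerate random walk $W_i-\Gamma_i$ is positive infinitely often. So the infimum is attained and lies in $(0,1)$. Given the weights, any finite set of arrival times has a joint density. This rules out ties among the finite ratios and atoms in the law of $U_\ell$.

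Let $\mathcal W(s)=\sum_{\Gamma_i\le s}w_i$. The ballot theorem gives $P(U_1\ge x)=1-x$. As $U_1$ has no atoms, this is also the probability that $\mathcal W(s)<s/x$ for all $s>0$.

Let $\sigma=\sup\{s\ge0:\mathcal W(s)\ge s/x\}$, and let $\nu$ count the arrivals in $[0,\sigma]$. Then $\sigma<\infty$ and $\mathcal W(\sigma)=\sigma/x$. Also, $U_\ell\le x$ exactly when $\nu\ge\ell$. The event $\{\nu=i\}$ occurs exactly when there are $i$ arrivals in $[0,xW_i]$ and $\mathcal W$ stays strictly below the line $s/x$ afterwards. Conditioning on $w_1,\dots,w_i$ and using independent increments gives

$$P(\nu=i)=(1-x)E[e^{-xW_i}(xW_i)^i]/i!>0.$$

This proves (3.1). ∎

**Proof of Theorem 3.1.** Put $y_{n,i}=\{\hat V(|\hat\varepsilon|_{(i)})/V(0)\}^{1/2}$. The times $\Gamma_i$ are distinct and positive. By Lemma 6.5(1), the first $L$ points of $\Pi_n$ therefore converge in law to those of $\Pi$, for every fixed $L$. By Lemma 6.5(2)–(3), $D_n(\infty)Q_n(k)/k^2\xrightarrow{P}1$ at $k=|\hat\varepsilon|_{(i)}$ for fixed $i$. Consequently,

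$$\big(4f(0)N|\hat\varepsilon|_{(i)},\ y_{n,i}\big)_{i\le L}\xrightarrow{L}\big(\Gamma_i,\ \Gamma_i/W_i\big)_{i\le L}. \tag{6.9}$$

This holds jointly with $\mathbf G_n(0)$, and jointly with $\mathbf G_n(k_*)$, with an independent normal limit in each case.

Lemma 6.5(2)–(3) also gives, for every $\lambda_n\to\infty$,

$$\sup_{k\ge\lambda_n/N}|\hat V(k)/V(k)-1|\xrightarrow{P}0. \tag{6.10}$$

Since $\lambda_n$ is arbitrary and $\Gamma_L\to\infty$, it follows that for every $\epsilon>0$,

$$\lim_{L\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{k\ge|\hat\varepsilon|_{(L)}}|\hat V(k)/V(k)-1|>\epsilon\Big\}=0. \tag{6.11}$$

For fixed $L$, $|\hat\varepsilon|_{(L)}\xrightarrow{P}0$, so the infimum of $V$ over $k\ge|\hat\varepsilon|_{(L)}$ tends to $V_*$ in probability.

Given $\delta>0$, choose $\epsilon\in(0,\delta)$ with $P(|U_\ell-r|\le2\epsilon)<\delta$. Then choose $L>\max(\ell,1/\delta)$ so large that $P(I_\ell\ge L)<\delta$ and the upper limit in (6.11) is below $\delta$. Put $y_n=\min_{\ell\le i<L}y_{n,i}$. Outside an event of probability at most $3\delta+o(1)$, the supremum in (6.11) is at most $\epsilon$, and

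$$|y_n-r|>2\epsilon,\qquad \Big|\min_{i\ge L}y_{n,i}-r\Big|<2\epsilon.$$

There are then two cases.

If $y_n<r$, the rank $\hat\imath_\ell$ minimizes $y_{n,i}$ over $\ell\le i<L$. By (6.9) and the uniqueness of $I_\ell$, this case gives the first line of (3.2).

If $y_n>r$, then $\hat\imath_\ell\ge L$, and both $\hat V(\hat k_\ell)$ and $V(\hat k_\ell)$ are within $C\epsilon$ of $V_*$. When $r=1$, this case has probability at most $\delta+o(1)$, because $U_\ell<1$. When $r<1$, we have $V_*<V(0)$, so for small $\epsilon$ the constant $\hat k_\ell$ is bounded away from zero. This gives the second line of (3.2).

Letting $\delta\to0$ proves (3.2). The argument also shows that (3.2) holds jointly with $\mathbf G_n(k)$, $k\in\{0,k_*\}$, with an independent normal limit, and that

$$\{V(\hat k_\ell)-V_*\}1_{\mathcal C_n^c}\xrightarrow{P}0. \tag{6.12}$$

The statements for $\ell=1$ follow from Proposition 3.1. ∎

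**Proof of Theorem 3.2.** Let $k_n'=\min(\hat k_\ell,N^{-1/2})$, which tends to zero. Let $k_n''=\hat k_\ell$ on $\mathcal C_n^c$ and $k_n''=\max(k_*,1/N)$ on $\mathcal C_n$. By (6.12), the continuity of $V$ on $[0,\infty]$ and uniqueness, $k_n''\xrightarrow{P}k_*$. Applying (6.4) to both sequences gives

$$\sqrt N\{\hat\theta(\hat k_\ell)-\theta\}-\mathbf b_n=\mathbf S^{-1}\{\mathbf G_n(0)1_{\mathcal C_n}+\mathbf G_n(k_*)1_{\mathcal C_n^c}\}+o_p(1).$$

Split the expectation of a bounded continuous test function over $\mathcal C_n$ and its complement. On each part, apply the joint convergence obtained in the preceding proof. This gives (3.3). Since the limit of $\hat V(\hat k_\ell)$ is positive, it also gives (3.4). ∎

**Proof of Corollary 3.1.** Let $\varepsilon$ have density $f$. Then $\xi=D(|\varepsilon|)$ is uniform on $(0,1)$, and $\xi\le2f(0)|\varepsilon|$. Also $D(k)\le2f(0)k$. Hence

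$$Q(k)\ge V(0)E\min\{\xi^2,D^2(k)\}=V(0)D^2(k)\{1-2D(k)/3\}.$$

So $V(k)\ge V(0)/3$ for all $k$, and $r\ge1/\sqrt3$. The case $k=\infty$ is the efficiency bound of Hodges and Lehmann (1956).

Since $\sum K_j/N\xrightarrow{P}1$, the formula in (3.5) follows from (3.4) and the uniformity of $U_1$. Its derivative in $r$ is $2\Phi(zr)-1.95\le0$. Its values at $r=1/\sqrt3$ and $r=1$ are $0.6375\ldots$ and $0.6025\ldots$, respectively. ∎

**Proof of Theorem 4.1.** (i) Lemma 6.5(2) with $g=1$ shows that $|\hat\varepsilon|_{(\ell_n)}\xrightarrow{P}0$, because $\ell_n=o(N)$. By (6.9), $N|\hat\varepsilon|_{(\ell_n)}\xrightarrow{P}\infty$, because $\ell_n\to\infty$. So there is a nonrandom $\lambda_n\to\infty$ with $P(|\hat\varepsilon|_{(\ell_n)}\ge\lambda_n/N)\to1$.

By (6.10), both $\hat V(\hat k)$ and $V(\hat k)$ converge in probability to $V_*$. Uniqueness gives $\hat k\xrightarrow{P}k_*$, and Lemma 6.2 gives (4.2).

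For the one-step estimator, apply Lemma 6.5(2) with $\mathbf P=\mathbf I$ and $g(u)=K(u)\{\mathbf v^T\mathbf z(u)\}^2$ for arbitrary $\mathbf v$. This gives $\mathbf M_n/\{ND(\hat k)\}\xrightarrow{P}\mathbf S$. By (4.1) and (6.3),

$$\sqrt N(\tilde\theta-\theta)=T_n+\{\mathbf S^{-1}+o_p(1)\}\Psi_n(T_n,\hat k)=\mathbf b_n+\mathbf S^{-1}\mathbf G_n(k_*)+o_p(1).$$

Hence $\tilde\theta$ satisfies (4.2).

(ii) Along some subsequence, $\ell_n$ equals a constant $\ell$, and Theorems 3.1 and 3.2 apply. The event $\{U_\ell<r\}$ has positive probability by Proposition 3.1. On it, $V(0)U_\ell^2<V_*$ and $U_\ell^{-1}>1$. This proves the first two assertions. If $k_*>0$, uniqueness gives $V(0)>V_*$, so the limit (3.3) differs from (4.2). ∎
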